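# Consistent and Inconsistent Implicit Differentiation of Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation turns an optimization solver into a differentiable layer. For cone programs, the standard method differentiates the residual map of the homogeneous embedding. Its linear system is singular at every solution, so the usual Jacobian precision guarantees do not apply. The singularity looks harmless, since it corresponds to a rescaling that is divided out afterwards. In this paper, we ask whether the Jacobian computed at an approximate solution converges to the true one as the solver converges. We show that, in general, it does not. We derive the estimate in closed form: whenever the system is invertible, the gradient of every loss with respect to the cost and right-hand side is exactly orthogonal to the solver's residual. The error then has a lower bound that is independent of the solver's accuracy. At a regular solution, the estimate is consistent if and only if a curvature matrix vanishes nearby, as it does for linear programs. We also determine when an inexact linear solve removes the bias. For a solver residual $\varepsilon$, the sharp tolerance thresholds are $\varepsilon$ for GMRES, $\varepsilon^2$ for LSQR and LSMR, $\varepsilon^3$ for conjugate gradient on the normal equations, and $\varepsilon^4$ for damping. Tolerances above the threshold give the correct derivative, and tighter ones give the biased one.

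## 1 Introduction

Cone programs are the common format behind general-purpose convex optimization layers. The software packages diffcp [2], CVXPYlayers [3], DiffOpt [4] and diffqcp [5] differentiate them in the same way. They write the solution as a root of the residual map [7] of a homogeneous embedding [6], and linearize this map at the point returned by a solver. That point is almost never an exact root.

Blondel et al. [1] place this method in a catalog of optimality mappings $F$, any of which may be paired with any solver. They also prove that the Jacobian error is at most proportional to the solution error, provided that $\partial_xF$ is well conditioned near the solution. The conic entry of their catalog never meets this hypothesis. Its mapping is positively homogeneous, so its roots form rays. This raises a natural question: **does the conic Jacobian estimate converge to the true Jacobian at all?**

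Earlier work does not answer it. The error bounds of [8, 9] and the comparison of optimality mappings in [10] concern invertible systems. Masiha et al. [11] analyze a damped estimate for smooth minimization over a manifold of solutions. The derivations in [2, 5] assume invertibility, and their implementations use least squares. Two recent solvers [12, 13] point out the singular direction of the embedding and avoid it, citing conditioning. Yang et al. [14] report that diffqcp gave inconsistent gradients across solvers. To our knowledge, no previous work identifies an error that persists in exact arithmetic as the solver converges.

In this work, we show that such an error exists and describe it exactly. Our contributions are the following.

- We give a **closed form** for the estimate. It is a rank-one modification of a consistent estimate, and its error has an explicit lower bound (Theorem 1).
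- We give a **necessary and sufficient condition** for consistency at regular solutions. With a nonzero quadratic term or an active curved cone, the estimate fails at almost every nearby point (Theorem 2).
- We find **sharp tolerance thresholds** for the linear solvers used in practice (Table 1 and Theorem 3), and give a one-column repair (Corollary 1).
- We work out examples in which the estimate is **zero** or points **uphill**, and show that the iterates of a standard splitting solver are generically affected (Theorem 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $A^\dagger$ for the pseudoinverse. The relation $\alpha\lesssim\beta$ means $\alpha\le C\beta$ near the solution, with $C$ depending only on the problem unless stated otherwise. We write $\alpha\asymp\beta$ when both $\alpha\lesssim\beta$ and $\beta\lesssim\alpha$. A subscript $\star$ denotes evaluation at the solution.

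## 2 Homogeneous implicit differentiation

### 2.1 General principles

**Overview.** Let $\mathcal K\subseteq\mathbb R^m$ be a closed convex cone with dual $\mathcal K^*$, and let $P\succeq0$. We consider

$$
\min_{z\in\mathbb R^p,\ s\in\mathcal K}\ \tfrac12z^\top Pz+c^\top z\quad\text{subject to}\quad Ez+s=b.
$$

Let $d=p+m$, let $\Pi$ be the projection onto $\mathbb R^p\times\mathcal K^*$, and set

$$
S=\begin{pmatrix}P&E^\top\\-E&0\end{pmatrix},\qquad q=(c,b).
$$

By Moreau's decomposition, each $y\in\mathbb R^d$ is uniquely of the form $(z,\nu-s)$ with $\nu\in\mathcal K^*$, $s\in\mathcal K$ and $\nu^\top s=0$. Then $\Pi y=(z,\nu)$. Primal-dual solutions are the roots of the **normal map** [15]

$$
G(y)=S\Pi y+q+y-\Pi y=(Pz+E^\top\nu+c,\ b-Ez-s).
$$

**Differentiating the normal map.** At a point $y$ where $\Pi$ is differentiable, we write

$$
\pi=\Pi y,\qquad D=\partial\Pi(y),\qquad r=G(y),\qquad\varepsilon=\|r\|,\qquad M=\partial G(y)=SD+I-D.
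$$

The matrix $D$ is symmetric and $0\preceq D\preceq I$, so $\|M\|\le1+\|S\|$.

We call a root $y^\star$ **regular** if $\Pi$ is $C^2$ near $y^\star$ and $M_\star$ is invertible. For products of zero, nonnegative, second-order and semidefinite cones, the first condition follows from strict complementarity. The true Jacobian of the solution with respect to $q$ is then $J_\star=-M_\star^{-1}$. Near $y^\star$ we have $\varepsilon\asymp\|y-y^\star\|$ and, since $M$ is $C^1$,

$$
\|-M^{-1}-J_\star\|\lesssim\varepsilon.\tag{1}
$$

This is the guarantee of [1, Theorem 1], applied to $G$.

**Differentiating the residual map.** The embedding adds a scale $w>0$, and $x=(y,w)$ represents the point $y/w$. Its residual map, written in the form used for monotone complementarity problems [16], is

$$
F(y,w)=\begin{pmatrix}S\pi+wq+y-\pi\\-q^\top\pi-\pi^\top S\pi/w\end{pmatrix}
=w\begin{pmatrix}G(y/w)\\-\langle\Pi(y/w),G(y/w)\rangle\end{pmatrix}.\tag{2}
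$$

The two expressions agree because $\pi^\top(y-\pi)=0$. For $P=0$, this is the conic mapping of [1, 2]. For general $P$, it is that of [5].

Rescaling $x$ does not change the estimate below, so we evaluate at $w=1$ and set

$$
A=-\partial_xF,\qquad B=\partial_qF=\begin{pmatrix}I\\-\pi^\top\end{pmatrix},\qquad N=\partial_x(y/w)=\begin{pmatrix}I&-y\end{pmatrix}.
$$

Given a perturbation $a$ of $q$, the method solves $A\xi=Ba$ and returns $N\xi$. Perturbing $S$ as well amounts to taking $a=\dot S\pi+\dot q$. It is therefore enough to study derivatives with respect to $q$.

**Why the rescaling matters.** Equation (2) gives $F(x)=Br$, and Euler's identity gives $F(x)=-Ax$. Hence

$$
A(-x)=Br,\qquad Nx=0.
$$

The linear system can absorb the perturbation $r$ by a pure rescaling, which $N$ then discards. By linearity, it does the same for the unit vector $r/\varepsilon$, however small $\varepsilon>0$ is.

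**Computing JVPs and VJPs.** A Jacobian-vector product (JVP) requires solving $A\xi=Ba$. A vector-Jacobian product (VJP) requires solving $A^\top\xi=N^\top a$ and returns $B^\top\xi$. Table 1 lists common ways of doing so. GMRES and conjugate gradient are suggested in [1], LSQR is used in [2], and LSMR in [5].

**Table 1.** Linear solvers and their thresholds. Here $f_0=Ba$ and $f=f_0-A\xi$. Iterative methods start at zero and return the first iterate that passes the test.

| Method | Role of the tolerance $\tau$ | Threshold |
|---|---|---|
| GMRES [17] | $\lVert f\rVert\le\tau\lVert f_0\rVert$ | $\varepsilon$ |
| LSQR [18], LSMR [19] | $\lVert f\rVert\le\tau(\lVert f_0\rVert+\lVert A\rVert\lVert\xi\rVert)$ or $\lVert A^\top f\rVert\le\tau\lVert A\rVert\lVert f\rVert$ | $\varepsilon^2$ |
| Conjugate gradient (CG) on $A^\top A\xi=A^\top f_0$ | $\lVert A^\top f\rVert\le\tau\lVert A^\top f_0\rVert$ | $\varepsilon^3$ |
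| Damping | $\xi$ minimizes $\lVert f\rVert^2+\tau\lVert\xi\rVert^2$ | $\varepsilon^4$ |

### 2.2 Examples

Our results depend on the **curvature matrix**

$$
W=\tfrac12(M^\top D+DM)=\operatorname{diag}(P,0)+D-D^2\succeq0.
$$

We now compute its rank at a regular solution, using the projection derivatives collected in [5, Appendix A].

**Linear and quadratic programs.** For zero and nonnegative cones, $D$ is diagonal with entries in $\{0,1\}$. Thus $W=0$ near the solution of a linear program, and $\operatorname{rank}W=\operatorname{rank}P$ for a quadratic program.

**Second-order cones.** A block of dimension $n$ in which $s$ and $\nu$ are both nonzero gives $D$ an eigenvalue in $(0,1)$ of multiplicity $n-2$. It adds $n-2$ to the rank.

**Semidefinite cones.** An $n\times n$ block in which $s$ and $\nu$ have ranks $l$ and $n-l$ adds $l(n-l)$.

**Current limitations.** We analyze the published formulas in exact arithmetic and have not run numerical experiments. We do not model restarts, preconditioners, iteration caps or condition-number safeguards. In particular, we have not established that the bias explains the observation in [14]. Our local results assume regularity. Finally, the limiting bias has rank one, so in high dimension its effect on a particular loss may be small.

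## 3 Jacobian precision guarantees

We first assume that the linear system is solved exactly.

**Definition 1.** The **Jacobian estimate** at $y$ is $J(y)=NA^\dagger B$. It is **consistent** if $J(y)\to J_\star$ as $y\to y^\star$.

When $A$ is invertible, this is the estimate of [1, Definition 1], composed with division by $w$. Otherwise it is the minimum-norm version of the least-squares rule in [1, 2, 5].

When $M$ is invertible, we set

$$
K=DM^{-1},\qquad\rho=r^\top Kr=(M^{-1}r)^\top W(M^{-1}r)\ge0.
$$

Thus $\rho$ is the curvature along the Newton step. The proofs of the next two theorems are in Appendix A.

**Theorem 1.** *Let $\Pi$ be differentiable at $y$ and let $M$ be invertible. Then $A$ is invertible if and only if $\rho>0$. In that case,*

$$
J(y)=-M^{-1}+\frac{M^{-1}r\,r^\top K}{r^\top Kr}.\tag{3}
$$

*In particular, $J(y)r=0$. If moreover $y^\star$ is a regular solution, then*

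$$
\|J(y)-J_\star\|\ge\frac1{1+\|S\|}.\tag{4}
$$

Every backpropagated gradient $J(y)^\top a$ is therefore orthogonal to the residual. The lower bound does not involve $\varepsilon$.

For the primal-dual output $(z,\nu)$, formula (3) reads

$$
-DJ(y)=K-\frac{Kr\,r^\top K}{r^\top Kr}.
$$

This is Wedderburn's rank-one reduction [20] of $K$ along $r$. The next result says when it takes place.

**Theorem 2.** *Let $y^\star$ be regular and let $k=\operatorname{rank}W_\star$.*

*(a) We have $J(y^\star)=J_\star$. The estimate is consistent if and only if $W$ vanishes on a neighborhood of $y^\star$, and in that case $\|J(y)-J_\star\|\lesssim\varepsilon$.*

*(b) If $k\ge1$, then (3) and (4) hold for almost every $y$ near $y^\star$. For every $e$ with $W_\star e\ne0$,*

$$
J_e:=\lim_{t\to0}J(y^\star+te)=J_\star+\frac{e\,(M_\star e)^\top K_\star}{e^\top W_\star e}.
$$

*(c) If $k\ge1$, $P=0$ and $e$ is uniform on the unit sphere, then*

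$$
\Pr\big(\|J_e-J_\star\|>t\big)\asymp t^{-k/2}\qquad\text{as }t\to\infty.
$$

The formula is thus correct at the solution, but its limit depends on the direction from which the solver arrives. For a linear objective and an active curved cone, the error is unbounded in every neighborhood of the solution. If $k\le2$, the limiting error has infinite mean over directions.

We now turn to inexact linear solves, for which we need a quantitative form of the condition $\rho>0$.

**Definition 2.** For $\kappa>0$, a point $y$ is **$\kappa$-curved** if $\rho\ge\kappa\varepsilon^2>0$.

For example, if $W_\star e\neq0$, the points $y^\star+te$ with small $t\ne0$ are $\kappa$-curved for a fixed $\kappa$. The next theorem is proved in Appendix B.

**Theorem 3.** *Let $y^\star$ be regular, and consider a method of Table 1 with threshold $\varepsilon^j$. There are a neighborhood of $y^\star$, a constant $C$ and, for each $\kappa>0$, a constant $C_\kappa$ with the following properties. Let $y$ lie in the neighborhood, and let $\|a\|=1$ and $\tau>0$.*

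*(a) If $\tau\ge C\varepsilon^j$, the method terminates and*

$$
\|N\xi-J_\star a\|\le C(\varepsilon+\tau).
$$

*For damping, the right-hand side has the additional term $C\varepsilon^4/\tau$.*

*(b) If $y$ is $\kappa$-curved and $\tau\le\varepsilon^j/C_\kappa$, the method terminates and*

$$
\|N\xi-J(y)a\|\le C_\kappa\,\tau/\varepsilon^j.
$$

*The same statements hold for VJPs, with $(A,B,N,J,J_\star)$ replaced by $(A^\top,N^\top,B^\top,J^\top,J_\star^\top)$.*

The exponents are sharp. As $\varepsilon\to0$ with $\varepsilon^j\ll\tau\ll1$, every product converges to the true one. With $\tau\ll\varepsilon^j$ at $\kappa$-curved points, the JVP along $r/\varepsilon$ converges to zero, while the true JVP has norm at least $1/(1+\|S\|)$. In the invertible setting [8, 9], the bounds improve as the linear solve is tightened. Here, tightening it can destroy the answer.

Theorem 3 also suggests why the bias is easy to miss. A test that fixes $\tau$ and refines the forward solve ends up in regime (a). Up to problem-dependent constants, LSQR with $\tau=10^{-8}$ changes regime at $\varepsilon=10^{-4}$. A direct solver with relative backward error $10^{-16}$ passes the first LSQR test with that tolerance, and the proof of (b) uses nothing else. At $\kappa$-curved points, it therefore returns the biased answer whenever $\varepsilon\gg10^{-8}$.

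Our proof separates one small singular value from the others, as in the classical analysis of nearly singular systems [21, 22]. The exponents come from the structure of the embedding. The small singular value is of order $\varepsilon^2$, while its singular vectors couple to the input and the output at order $\varepsilon$.

The dependence on thresholds can be avoided. One option is to differentiate optimality conditions without the embedding, as in (1) and in [12, 13, 14]. The following option keeps the embedding.

**Corollary 1.** *Let $y^\star$ be regular, and let $\tilde A$ be obtained by adding $F(y,1)$ to the last column of $A$. Then $\|N\tilde A^\dagger B-J_\star\|\lesssim\varepsilon$.*

The matrix $-\tilde A$ is the full derivative of the normalized residual $F/w$ of [7]. The added column appears in [2, Eq. (3)], where it is dropped because it vanishes at a solution. Although it is only of order $\varepsilon$, dropping it changes the estimate by order one.

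## 4 Illustrations

### 4.1 Ridge regression

Ridge regression has $P\succ0$ and no constraints. Then $M=W=P$ and every inexact point is $\kappa$-curved with $\kappa=1/\|P\|$, whichever solver produced it. With $h=z-z^\star$, formula (3) becomes

$$
J(z)=-P^{-1}+\frac{hh^\top}{h^\top Ph}.
$$

The scalar case can be checked by hand. For $P=1$ and $c=-1$, we have $r=z-1$ and

$$
A=\begin{pmatrix}-1&1\\2z-1&-z^2\end{pmatrix},\qquad\det A=r^2,\qquad A^{-1}B=-\frac1r\begin{pmatrix}z\\1\end{pmatrix}.
$$

The estimate is $0$ for every $z\ne1$, while the true derivative is $-1$.

In any dimension, run gradient descent with a constant step below $1/\|P\|$ from a generic point. Then $h/\|h\|$ converges to an eigenvector for the smallest eigenvalue of $P$. The estimate loses a most sensitive direction of the problem, and its relative error in operator norm tends to $1$.

The estimate can also point uphill. Take $P=\operatorname{diag}(1,9)$, $h=t(3,1)$ with $t\ne0$, and the outer loss $z_1+9z_2$. The true gradient with respect to $c$ is $(-1,-1)$. The estimate is $(1,-1/3)$ for every $t$, and the inner product of the two is $-2/3$.

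### 4.2 Linear optimization over a ball

We minimize $c^\top z$ subject to $\|z\|\le1$, so that $z^\star=-c/\|c\|$. In conic form, $s=(1,z)$ lies in a second-order cone. Suppose that a solver returns a unit vector $z\neq z^\star$ with $\lambda=-c^\top z>0$, together with the multiplier $\nu=\lambda(1,-z)$.

The residual is $r=(g,0)$, where $g=(I-zz^\top)c$. The returned point is the exact, regular solution for the cost $-\lambda z$. Differentiating $-c/\|c\|$ at that cost shows that the upper left block of $K$ is $(I-zz^\top)/\lambda$. Hence $\rho=\varepsilon^2/\lambda$, and the estimate of $\partial z^\star/\partial c$ is

$$
-\frac1\lambda\Big(I-zz^\top-\frac{gg^\top}{\|g\|^2}\Big).
$$

In the plane, this matrix is zero. With exact linear solves, an outer gradient method on $c$ never moves, for any loss on $z$ and any such inexact solver output.

### 4.3 Douglas–Rachford splitting

When $P=0$, the matrix $W_\star$ has a kernel, and a solver might conceivably approach the solution along it. We rule this out generically for Douglas–Rachford splitting [23], whose iteration is

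$$
y_{t+1}=T(y_t),\qquad T(y)=y-(I+S)^{-1}G(y).
$$

The proof is in Appendix C.

**Theorem 4.** *Let $P=0$. Fix $\mathcal K$ and a point $y^\star$ near which $\Pi$ is $C^2$, with $D_\star^2\ne D_\star$. Draw $E$ from a distribution with a density, and choose $q$ so that $G(y^\star)=0$. With probability one, the following holds if $y^\star$ is regular.*

*For every $\gamma>0$ there is $\kappa>0$ such that, in every run and for all large $t$ satisfying*

$$
\|y_{t+d}-y^\star\|\ge\gamma\|y_t-y^\star\|>0,
$$

*one of $y_t,\dots,y_{t+d-1}$ is $\kappa$-curved. In particular, unless $\|y_t-y^\star\|^{1/t}\to0$, the bound (4) holds at infinitely many iterates.*

## 5 Conclusion

We showed that implicit differentiation of the homogeneous embedding is correct at a regular solution but discontinuous there, unless the curvature matrix vanishes nearby. The linear system mistakes one direction of data perturbation for a change of scale. Iterative linear solvers avoid the resulting bias when their tolerance stays above the thresholds of Table 1. Removing the scale variable, or restoring one column of the derivative, recovers an error proportional to that of the solver.

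# Appendix

## A Jacobian precision proofs

We start with a factorization of $A$. Differentiate the last expression in (2) at $w=1$, moving $x$ along $\xi$ and $q$ along $a$. The point $y/w$ moves by $N\xi$, its projection by $DN\xi$, and the value of $G$ by $MN\xi+a$. Therefore

$$
Ba-A\xi=B\,(MN\xi+a+\xi_{d+1}r)-\begin{pmatrix}0\\r^\top DN\xi\end{pmatrix}.\tag{5}
$$

Equivalently,

$$
A=-LHR,\qquad
L=\begin{pmatrix}I&0\\-\pi^\top&1\end{pmatrix},\quad
H=\begin{pmatrix}M&r\\-r^\top D&0\end{pmatrix},\quad
R=\begin{pmatrix}I&-y\\0&1\end{pmatrix}.\tag{6}
$$

Here $B$ consists of the first $d$ columns of $L$, and $N$ of the first $d$ rows of $R$.

**Proof of Theorem 1.** The Schur complement of $M$ in $H$ is $r^\top DM^{-1}r=\rho$. Hence

$$
|\det A|=|\det M|\,\rho,\tag{7}
$$

which proves the first claim. If $\rho>0$, then $NA^{-1}B$ is minus the upper left block of $H^{-1}$. By the block inverse formula, that block is $M^{-1}-M^{-1}r\,r^\top DM^{-1}/\rho$. This gives (3), and $J(y)r=0$ follows. Finally, $r\ne0$ and

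$$
\|(J(y)-J_\star)r\|=\|M_\star^{-1}r\|\ge\frac{\|r\|}{\|M_\star\|}\ge\frac{\|r\|}{1+\|S\|}.\qquad\square
$$

From now on, $y^\star$ is regular and $y$ lies in a sufficiently small neighborhood of it. Let $\sigma\ge0$ be the smallest singular value of $A$. Choose unit vectors $u,v$ with $Av=\sigma u$ and $A^\top u=\sigma v$.

**Lemma 1.** *The other $d$ singular values of $A$ are $\asymp1$. Moreover,*

$$
\sigma\asymp\rho\lesssim\varepsilon^2,\qquad\|Nv\|\lesssim\varepsilon,\qquad\|B^\top u\|\lesssim\varepsilon,\qquad|u^\top v|\gtrsim1.
$$

*Proof.* At $y^\star$ we have $H=\operatorname{diag}(M_\star,0)$, so $A_\star$ has rank $d$. The first claim follows by continuity. Then (7) gives $\sigma\asymp\rho$, and $\rho\le\|K\|\varepsilon^2$.

By (6), the first $d$ coordinates of $-Av$ are $MNv+v_{d+1}r$. Those of $-A^\top u$ are $M^\top B^\top u-u_{d+1}Dr$. Both vectors have norm at most $\sigma$, which gives the bounds on $Nv$ and $B^\top u$.

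Finally,

$$
v=v_{d+1}(y,1)+(Nv,0),\qquad u=u_{d+1}(\pi,1)+(B^\top u,0).
$$

Since $u$ and $v$ are unit vectors, $|u_{d+1}|\gtrsim1$ and $|v_{d+1}|\gtrsim1$. The last claim follows from $\langle(y,1),(\pi,1)\rangle=1+\|\pi\|^2$. $\square$

**Lemma 2.** *Let $\|a\|=1$, $\xi\in\mathbb R^{d+1}$ and $f=Ba-A\xi$. Then*

$$
|u^\top f|\lesssim\varepsilon(1+\|\xi\|),\tag{8}
$$

$$
\|N\xi-J_\star a\|\lesssim\|A^\top f\|+\varepsilon(1+\|\xi\|).\tag{9}
$$

*If $y$ is $\kappa$-curved, then, with constants that also depend on $\kappa$,*

$$
\sigma\asymp\varepsilon^2,\qquad\|A^{-1}B\|\lesssim\frac1\varepsilon,\qquad
\|N\xi-J(y)a\|\lesssim\frac{\|f\|}\varepsilon\lesssim\frac{\|A^\top f\|}{\varepsilon^3}.\tag{10}
$$

*Proof.* We have $u^\top f=(B^\top u)^\top a-\sigma v^\top\xi$, which gives (8). The component of $f$ orthogonal to $u$ has norm $\lesssim\|A^\top f\|$. Hence $\|f\|\lesssim\|A^\top f\|+\varepsilon(1+\|\xi\|)$. The first $d$ coordinates of (5) give

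$$
\|N\xi+M^{-1}a\|\lesssim\|f\|+\varepsilon\|\xi\|.
$$

Together with (1), this proves (9).

At a $\kappa$-curved point, Lemma 1 gives $\sigma\asymp\varepsilon^2$. The matrix $A^{-1}-vu^\top/\sigma$ has norm $\lesssim1$. Therefore $\|A^{-1}B\|$ and $\|NA^{-1}\|$ are both $\lesssim1+\varepsilon/\sigma\lesssim1/\varepsilon$. We conclude using $N\xi-J(y)a=-NA^{-1}f$ and $\|f\|\le\|A^\top f\|/\sigma$. $\square$

**Proof of Theorem 2(a).** Suppose that $\rho=0$ at $y$. Then $\sigma=0$, so $\xi=A^\dagger Ba$ satisfies $\|\xi\|\lesssim1$ and $A^\top f=0$. By (9), $\|J(y)-J_\star\|\lesssim\varepsilon$. This applies at $y^\star$. If $W$ vanishes near $y^\star$, it applies on a whole neighborhood.

Conversely, suppose that the estimate is consistent. By (4), $\rho$ vanishes near $y^\star$. The map $G$ is a diffeomorphism from a neighborhood of $y^\star$ onto a small ball centered at $0$. On this ball, define

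$$
\Phi(r)=\Pi(G^{-1}(r))-\pi_\star.
$$

Its Jacobian is $K$, whose symmetric part is $M^{-\top}WM^{-1}\succeq0$. Hence $\Phi$ is monotone. For $t\in(0,1]$,

$$
\frac{\mathrm d}{\mathrm dt}\langle r,\Phi(tr)\rangle=t^{-2}\rho\big(G^{-1}(tr)\big)=0,
$$

so $\langle r,\Phi(r)\rangle=0$ on the ball.

For fixed $r$, the function $r'\mapsto\langle r-r',\Phi(r)-\Phi(r')\rangle$ is thus nonnegative and vanishes at $r'=0$. Its gradient there must vanish, which gives $\Phi(r)=-K_\star^\top r$. Therefore $K=-K_\star^\top$ throughout the neighborhood. Evaluating at $y^\star$ shows that this constant matrix is skew-symmetric. Hence $W=0$ near $y^\star$. $\square$

**Proof of Theorem 2(b).** Fix $e$ with $W_\star e\ne0$ and set $\psi(y)=e^\top WM^{-1}G(y)$. This function is $C^1$, and its gradient at $y^\star$ is $W_\star e\neq0$. Its zero set near $y^\star$ is therefore a hypersurface. Since $W\succeq0$, the equation $\rho=0$ implies $WM^{-1}r=0$, and hence $\psi=0$. Thus $\rho>0$ almost everywhere near $y^\star$.

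Along $y=y^\star+te$, we have $r/t\to M_\star e$ and $\rho/t^2\to e^\top W_\star e>0$. Passing to the limit in (3) gives $J_e$. $\square$

**Proof of Theorem 2(c).** For a unit vector $e\notin\ker W_\star$,

$$
\|J_e-J_\star\|=\frac{\|K_\star^\top M_\star e\|}{e^\top W_\star e}.
$$

Take a unit vector $e_0=(z,0)$. Then $D_\star e_0=e_0$ and, since $P=0$, $W_\star e_0=0$. In particular, $k<d$. From $2W_\star=M_\star^\top(K_\star+K_\star^\top)M_\star$ we obtain

$$
K_\star^\top M_\star e_0=-K_\star M_\star e_0=-e_0.
$$

The numerator is thus bounded above on the sphere, and is at least $1/2$ on a neighborhood $U$ of $e_0$.

Write $e=e'+e''$, with $e'\in\operatorname{range}W_\star$ and $e''\in\ker W_\star$. The denominator is $\asymp\|e'\|^2$. The vector $e'$ has a density proportional to $(1-\|e'\|^2)^{(d-k-2)/2}$ on the $k$-dimensional unit ball. The direction of $e''$ is uniform and independent of $e'$. Hence, as $\delta\to0$,

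$$
\Pr(\|e'\|<\delta)\asymp\delta^k\asymp\Pr(\|e'\|<\delta,\ e\in U).
$$

Taking $\delta\asymp t^{-1/2}$ gives both bounds. $\square$

**Proof of Corollary 1.** Euler's identity gives $\tilde Ax=0$ for $x=(y,1)$. Also, $\|\tilde A-A\|=\|Br\|\lesssim\varepsilon$. Thus $\tilde A$ has one zero singular value, and the others are $\asymp1$. For a unit vector $a$, the vector $\xi=\tilde A^\dagger Ba$ satisfies $\|\xi\|\lesssim1$ and $\tilde A^\top(Ba-\tilde A\xi)=0$. It follows that $\|A^\top f\|\lesssim\varepsilon$, and (9) applies. $\square$

## B Linear solver proofs

It is enough to treat JVPs. Transposing (6) gives a factorization of the same form, with $(M,r,Dr,y,\pi)$ replaced by $(M^\top,-Dr,-r,\pi,y)$. Lemmas 1 and 2 therefore hold for VJPs with the same proofs and with $u,v$ exchanged. The arguments below use only these lemmas and the fact that $1\le\|f_0\|\lesssim1$, which holds in both modes.

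We use the standard exact-arithmetic descriptions of the methods [17, 18, 19]. At step $i$:

- GMRES minimizes $\|f\|$ over $\mathcal U_i=\operatorname{span}\{A^lf_0:0\le l<i\}$.
- LSQR and CG minimize $\|f\|$ over $\mathcal V_i=\operatorname{span}\{(A^\top A)^lA^\top f_0:0\le l<i\}$.
- LSMR minimizes $\|A^\top f\|$ over $\mathcal V_i$.

**Proof of Theorem 3(a).** For the iterative methods, it suffices to show that they stop at an iterate with $\|\xi\|\lesssim1$. Each stopping test then implies $\|A^\top f\|\lesssim\tau$, and (9) gives the result. We show that the search space stays away from $v$ until the method stops.

*GMRES.* By Lemma 1, there is a constant $\eta>0$ with $|u^\top v|\ge2\eta$. Call a subspace *safe* if the projection of $u$ onto it has norm at most $\eta$. Let $\xi=tv+\xi'$ be a unit vector in a safe subspace, with $\xi'\perp v$. Then

$$
\eta\ge|u^\top\xi|\ge2\eta(1-\|\xi'\|)-\|\xi'\|,
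$$

so $\|\xi'\|\ge\eta/(1+2\eta)$. Hence $\|A\xi\|\gtrsim\|\xi\|$ on every safe subspace, with a common constant.

The space $\mathcal U_0=\{0\}$ is safe. Suppose that $\mathcal U_i$ is safe. The vector $A\xi_i$ is the orthogonal projection of $f_0$ onto $A\mathcal U_i$, so $\|\xi_i\|\lesssim1$. If the method does not stop at step $i$, then $\|f_i\|>\tau$, and we have an orthogonal decomposition

$$
\mathcal U_{i+1}=A\mathcal U_i\oplus\mathbb Rf_i.
$$

For $\xi\in\mathcal U_i$, we have $|u^\top A\xi|\le\sigma\|\xi\|\lesssim\varepsilon^2\|A\xi\|$. By (8), $|u^\top f_i|/\|f_i\|\lesssim\varepsilon/\tau$. The projection of $u$ onto $\mathcal U_{i+1}$ therefore has norm $\lesssim\varepsilon^2+\varepsilon/\tau$, with a constant independent of $i$.

For a small neighborhood and $\tau\ge C\varepsilon$ with $C$ large, it follows that $\mathcal U_{i+1}$ is safe. The dimension grows by one at each step, and $\mathbb R^{d+1}$ is not safe. The method thus stops by step $d$, with $\|\xi\|\lesssim1$.

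*LSQR and CG.* Now call a subspace safe if the projection of $v$ onto it has norm at most $1/2$. On such a subspace, $\|A\xi\|\gtrsim\|\xi\|$ and $\|A^\top A\xi\|\gtrsim\|\xi\|$. If $\mathcal V_i$ is safe, then $\|\xi_i\|\lesssim1$ as before.

Let $n_i=A^\top f_i$. This vector lies in $\mathcal V_{i+1}$ and, by optimality, is orthogonal to $\mathcal V_i$. If steps $0,\dots,i-1$ do not stop, then $n_0,\dots,n_{i-1}$ are nonzero and form an orthogonal basis of $\mathcal V_i$. We claim that every step before termination satisfies

$$
\frac{|v^\top n_i|}{\|n_i\|}=\frac{\sigma|u^\top f_i|}{\|n_i\|}\le\frac1{2\sqrt{d+1}}.\tag{11}
$$

If (11) holds at steps $0,\dots,i-1$, then $\mathcal V_i$ is safe, because its dimension is at most $d+1$.

For LSQR, failure of the second test gives $\|n_i\|>\tau\|A\|\|f_i\|$. The ratio in (11) is then at most $\sigma/(\tau\|A\|)\lesssim\varepsilon^2/\tau$. Thus (11) holds when $\tau\ge C\varepsilon^2$.

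For CG, we argue by induction. Since $\mathcal V_i$ is safe, (8) gives $|u^\top f_i|\lesssim\varepsilon$. Since $\|f_0\|\ge1$ and $|u^\top f_0|\lesssim\varepsilon$, we have $\|n_0\|\gtrsim1$. Failure of the test gives $\|n_i\|\gtrsim\tau$. The ratio is then $\lesssim\varepsilon^3/\tau$, and (11) holds when $\tau\ge C\varepsilon^3$.

In both cases, the method stops by step $d$, in a safe subspace.

*LSMR.* Let $f_i'$ be its residual, and let $f_i$ still denote that of LSQR. If LSMR does not stop at step $i$, the two minimization properties give

$$
\|A^\top f_i\|\ge\|A^\top f_i'\|>\tau\|A\|\|f_i'\|\ge\tau\|A\|\|f_i\|.
$$

This is the only inequality used to prove (11) for LSQR. Hence, for $\tau\ge C\varepsilon^2$, LSMR also stops in a safe subspace $\mathcal V_i$. For its output, $A^\top A\xi$ is an orthogonal projection of $A^\top f_0$. Therefore $\|\xi\|\lesssim1$.

*Damping.* Here $\xi=(A^\top A+\tau I)^{-1}A^\top f_0$ and $A^\top f=\tau\xi$. The component of $\xi$ orthogonal to $v$ has norm $\lesssim1$, and

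$$
|v^\top\xi|=\frac{\sigma|u^\top f_0|}{\sigma^2+\tau}\lesssim\frac{\varepsilon^3}\tau.
$$

By (9), the error is $\lesssim(\tau+\varepsilon)(1+\varepsilon^3/\tau)\lesssim\varepsilon+\tau+\varepsilon^4/\tau$. $\square$

**Proof of Theorem 3(b).** Constants may now depend on $\kappa$. Since $A$ is invertible, each iterative method would reach the exact solution within $d+1$ steps, so it terminates. We apply (10) to each row of Table 1.

For GMRES, $\|f\|\lesssim\tau$, and the error is $\lesssim\tau/\varepsilon$.

For LSQR and LSMR, choose $C_\kappa$ large enough that $\tau\|A\|\le\sigma/2$. Since $\|A^\top f\|\ge\sigma\|f\|$, the second test can hold only if $f=0$. The output therefore passes the first test. Using $\|\xi\|\le\|A^{-1}B\|+\|f\|/\sigma$, we get

$$
\|f\|\le\tau\big(\|f_0\|+\|A\|\|A^{-1}B\|\big)+\tfrac12\|f\|.
$$

Thus $\|f\|\lesssim\tau/\varepsilon$, and the error is $\lesssim\tau/\varepsilon^2$.

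For CG, $\|A^\top f\|\lesssim\tau$, and the error is $\lesssim\tau/\varepsilon^3$.

For damping, $\|\xi\|\le\|A^{-1}f_0\|\lesssim1/\varepsilon$. Hence $\|A^\top f\|=\tau\|\xi\|\lesssim\tau/\varepsilon$, and the error is $\lesssim\tau/\varepsilon^4$. $\square$

## C The Douglas–Rachford case

Let $\Gamma=\partial T(y^\star)=I-(I+S)^{-1}M_\star$. We use the eigenvector test for observability from linear systems theory, applied to the pair $(\Gamma,W_\star)$.

**Lemma 3.** *In the setting of Theorem 4, for almost every $E$, the matrix $\Gamma$ has no complex eigenvector in $\ker W_\star$ with eigenvalue outside $\{0,1\}$.*

*Proof.* Split $\mathbb R^m$ orthogonally into three parts: the eigenspaces of the lower block of $D_\star$ for the eigenvalues $0$ and $1$, and their orthogonal complement. Let $E_0,E_1,E_2$ be the corresponding row blocks of $E$. By assumption, $E_2$ has at least one row.

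A vector in $\ker W_\star$ has the form $h=(z,h_0,h_1,0)$. Suppose that $h\ne0$ and $\Gamma h=(1-\zeta)h$, with $\zeta\notin\{0,1\}$. This means $M_\star h=\zeta(I+S)h$. The last three blocks of this equation give

$$
h_0=E_0z,\qquad h_1=-\frac{1-\zeta}\zeta E_1z,\qquad E_2z=0.
$$

In particular, $z\ne0$. The first block reads $(1-\zeta)E_1^\top h_1=\zeta(z+E_0^\top h_0)$. Substituting, we obtain

$$
E_1^\top E_1z=-\frac{\zeta^2}{(1-\zeta)^2}\,(I+E_0^\top E_0)z.
$$

Thus $z$ is a generalized eigenvector of $(E_1^\top E_1,\ I+E_0^\top E_0)$ with a nonzero eigenvalue.

For every $E_0$ and almost every $E_1$, the nonzero singular values of $E_1(I+E_0^\top E_0)^{-1/2}$ are simple. Then $z$ lies on one of at most $p$ lines determined by $(E_0,E_1)$. Almost every $E_2$ annihilates none of these lines. The claim follows from Fubini's theorem. $\square$

**Proof of Theorem 4.** Fix $E$ as in Lemma 3, with $M_\star$ invertible. Then $1$ is not an eigenvalue of $\Gamma$.

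The map $T$ is the Douglas–Rachford operator for the monotone map $\pi\mapsto S\pi+q$ and the normal cone of $\mathbb R^p\times\mathcal K^*$. It is firmly nonexpansive, and its iterates converge to a fixed point whenever one exists [23]. Its fixed points are the roots of $G$. They form a convex set in which $y^\star$ is isolated, so every run converges to $y^\star$.

Suppose that the claim fails for some $\gamma>0$. Then there are points $y^{(n)}\to y^\star$, with $\delta_n=\|y^{(n)}-y^\star\|>0$, such that

$$
\|T^d(y^{(n)})-y^\star\|\ge\gamma\delta_n
$$

and none of the points $T^i(y^{(n)})$, $0\le i<d$, is $(1/n)$-curved. Passing to a subsequence, we may assume that $(y^{(n)}-y^\star)/\delta_n\to e$. For each $i$,

$$
\frac{T^i(y^{(n)})-y^\star}{\delta_n}\to\Gamma^ie,\qquad
\frac{\rho(T^i(y^{(n)}))}{\delta_n^2}\to(\Gamma^ie)^\top W_\star\Gamma^ie.
$$

The residuals at these points are $\lesssim\delta_n$, so the second limit is zero for $i<d$. Hence $W_\star\Gamma^ie=0$ for $i<d$, while $\|\Gamma^de\|\ge\gamma$.

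By the Cayley–Hamilton theorem, the span of $e,\dots,\Gamma^{d-1}e$ is invariant under $\Gamma$. It lies in $\ker W_\star$, and $\Gamma$ is not nilpotent on it because $\Gamma^de\neq0$. Its complexification therefore contains an eigenvector with eigenvalue outside $\{0,1\}$. This contradicts Lemma 3.

For the last assertion, suppose that (4) holds at only finitely many iterates. By Theorem 1, $\rho(y_t)=0$ for all large $t$. Applying the first part for every $\gamma>0$, we find that either $y_t=y^\star$ eventually, or $\|y_{t+d}-y^\star\|/\|y_t-y^\star\|\to0$. In both cases, $\|y_t-y^\star\|^{1/t}\to0$. $\square$
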